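# MIMO Z-Interference Channels: Capacity Between Strong and Noisy Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—Gaussian MIMO Z-interference channels are studied in which the cross link may be strong in some directions and weak in others. Under covariance constraints and a nonsingularity condition, Gaussian rate splitting is shown to achieve every point of the capacity region within a certain distance of an explicit sum-rate upper bound. The distance is positive unless an explicit matrix vanishes, and the power of the interfered user is arbitrary. This gives the sum-rate capacity of channels for which the genie-aided bound is strictly loose. Power constraints are treated under additional conditions. Under covariance constraints, a necessary and sufficient condition for noisy interference is obtained for all channel matrices.

## I. INTRODUCTION

The capacity region of the multiple-input multiple-output (MIMO) Gaussian Z-interference channel (ZIC) is unknown in general. Shang, Chen, Kramer and Poor [1], [2] found it under very strong and aligned strong interference, and found the sum-rate capacity under noisy interference. Further sufficient conditions were obtained in [3]–[5]. In all these results the interference is either decoded completely or treated completely as noise. For arbitrary matrices the region is known to within a constant gap [6].

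Partial decoding [7] is natural when the cross link has both strong and weak directions, and it was studied for parallel channels in [8]. The result closest to ours is due to Liu and Goldsmith [9, Corollary 2]. They showed that partial decoding attains a single-letter sum-rate bound if a maximizing distribution satisfies a mutual information inequality. Optimality of Gaussian inputs cannot be taken for granted. It fails for the Han–Kobayashi region of scalar ZICs at fixed powers [10], and for two-sided channels even with power control [11].

We use the model of [1]:

$$y_1=H_1x_1+Fx_2+z_1,\qquad y_2=H_2x_2+z_2, \tag{1}$$

where the matrices are complex and known everywhere, and $z_i\sim\mathcal{CN}(0,I)$. Over $n$ channel uses the inputs obey one of

$$\textstyle\sum_j \mathbb E[x_{ij}x_{ij}^\dagger]\preceq n\bar S_i, \tag{2}$$

$$\textstyle\sum_j \mathbb E\|x_{ij}\|^2\le n\bar P_i, \tag{3}$$

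$$\mathbb E\|x_{ij}\|^2\le P_i\quad\text{for every } j, \tag{4}$$

$$\textstyle\sum_j \mathbb E|(x_{ij})_l|^2\le n\bar P_{il}\quad\text{for every antenna } l. \tag{5}$$

The corresponding compact set of covariance pairs $(S_1,S_2)$ is $\mathcal P$, and the sum-rate capacity is $C$. Logarithms are natural, $|\cdot|$ of a matrix is its determinant, $\|\cdot\|$ is the Frobenius norm, and $(\cdot)^{\#}$ is the pseudoinverse. For an orthogonal projection $\Pi$ we put $\Pi^\perp=I-\Pi$.

We improve the sum-rate results in [1, Theorems 3 and 4]. Under (2) and a nonsingularity condition, we determine the capacity region in a strip below the sum-rate bound. This includes cases in which the bound is not attained and the criterion of [9] fails. The main tool is a stability estimate, with linear error, for inputs that are nearly optimal for an associated wiretap channel. We do not determine the whole capacity region, and the width of the strip contains a constant that we do not evaluate.

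Section II states the results, Section III proves them, Section IV gives examples, and Section V concludes.

## II. MAIN RESULTS

Fix $(S_1,S_2)$ and let $Q=H_1S_1H_1^\dagger$. For $0\preceq K\preceq S_2$, the covariance of the private signal of user 2, define

$$\begin{aligned}
g_1(K)&=\log|I+Q+FKF^\dagger|-\log|I+FKF^\dagger|,\\
g_2(K)&=\log|I+H_2KH_2^\dagger|,\\
w(K)&=g_2(K)-\log|I+FKF^\dagger|,\\
g_s(K)&=\log|I+Q+FS_2F^\dagger|+w(K).
\end{aligned}\tag{6}$$

Let $\mathcal R(S_1,S_2)$ be the set of nonnegative rate pairs that satisfy

$$R_1\le g_1(K),\qquad R_2\le g_2(S_2),\qquad R_1+R_2\le g_s(K) \tag{7}$$

for some $0\preceq K\preceq S_2$ with $w(K)\ge w(S_2)$.

Write $S_2=BB^\dagger$, where $B$ has full column rank $k$, and set

$$M_F=B^\dagger F^\dagger FB,\qquad M_H=B^\dagger H_2^\dagger H_2B,\qquad \Delta=M_H-M_F .$$

We call $S_2$ *regular* if $\Delta$ is nonsingular; the trivial case $S_2=0$ counts as regular. For $S_2\succ0$, regularity means only that $|H_2^\dagger H_2-F^\dagger F|\ne0$. Choose $V$ with

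$$V^\dagger(I+M_F)V=I,\qquad V^\dagger(I+M_H)V=\Phi=\mathrm{diag}(\phi_1,\dots,\phi_k). \tag{8}$$

Let $V_+$ consist of the columns with $\phi_i>1$, let $\Pi^*$ be the orthogonal projection onto their span, and put $K^*=B\Pi^*B^\dagger$. This $K^*$ maximizes $w$ (see [12] or Lemma 4). Define

$$g^*=g_s(K^*)=\log|I+Q+FS_2F^\dagger|+\sum_{\phi_i>1}\log\phi_i, \tag{9}$$

$$\rho=g_1(K^*)+g_2(S_2)-g^*, \tag{10}$$

$$\Gamma=\Pi^*B^\dagger F^\dagger\left[(I+FK^*F^\dagger)^{-1}-(I+Q+FK^*F^\dagger)^{-1}\right]FB\,\Pi^{*\perp}. \tag{11}$$

Under (2), all these quantities are evaluated at $(\bar S_1,\bar S_2)$.

*Theorem 1:* Consider (1) under constraint (2), with $\bar S_2$ regular. There is a constant $c>0$, depending only on $H_2$, $F$ and $\bar S_2$, such that a rate pair with

$$R_1+R_2\ge g^*-c\|\Gamma\|^2 \tag{12}$$

belongs to the capacity region if and only if it belongs to $\mathcal R(\bar S_1,\bar S_2)$. If $\rho\ge-c\|\Gamma\|^2$, then

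$$C=\max_{0\preceq K\preceq\bar S_2}\min\{g_s(K),\;g_1(K)+g_2(\bar S_2)\}. \tag{13}$$

Moreover, $C=g^*$ if $\rho\ge0$, and $C<g^*$ if $\rho<0$.

No ordering between $F^\dagger F$ and $H_2^\dagger H_2$ is assumed. The matrices $H_1$ and $\bar S_1$ are arbitrary, so the theorem also applies when user 1 is received far below the interference.

Remark 1: Let $u\sim\mathcal{CN}(0,S_2-K^*)$ be the common signal of user 2. With Gaussian inputs, $\rho=I(u;y_2)-I(u;y_1)$. The implication $\rho\ge0\Rightarrow C=g^*$ is therefore a Gaussian evaluation of the criterion in [9]. It applies, for instance, when

$$F^\dagger(I+Q)^{-1}F\preceq H_2^\dagger H_2,$$

whereas [1, Theorem 3] requires $F^\dagger F\preceq H_2^\dagger H_2$. The new assertions are the necessity of $\rho\ge0$, formula (13) for negative $\rho$, and the description of the region throughout (12).

Remark 2: The genie-aided bound in the proof of [1, Theorem 4] and in [5, Lemma 6] is

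$$\log|I+Q+FS_2F^\dagger|+I(x_2;y_2\mid Fx_2+\tilde z),$$

where $x_2$ is Gaussian and the unit noise $\tilde z$ may be correlated with $z_2$. The last term is nondecreasing in the input covariance and is at least $w(K)$ at covariance $K$. Hence this bound is at least $g^*$. So is the bound of [9], as the Gaussian choice in Remark 1 shows. In the setting of Theorem 1, both are strictly loose when $\rho<0$.

For the other constraints and $\mu\ge1$, let

$$U(\mu)=\max_{(S_1,S_2)\in\mathcal P}\left[g^*+(\mu-1)g_2(S_2)\right]. \tag{14}$$

*Theorem 2:* Consider (1) under one of (3)–(5).

(a) The maximum of $R_1+\mu R_2$ over the capacity region is at most $U(\mu)$. It equals $U(\mu)$ if some maximizer of (14) has $\rho\ge0$.

(b) This condition is also necessary for equality if every maximizer has regular $S_2$. Under (3) or (4), that holds whenever $H_2^\dagger H_2-F^\dagger F$ is nonsingular.

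(c) Suppose $H_2^\dagger H_2-F^\dagger F$ is nonsingular and every maximizer for $\mu=1$ has $S_2\succ0$ and $\Gamma\ne0$. Then, for some $\eta>0$, the capacity region coincides with $\bigcup_{\mathcal P}\mathcal R(S_1,S_2)$ in the half-plane $R_1+R_2\ge U(1)-\eta$.

Remark 3: In [1, Theorem 4], treating interference as noise meets the genie-aided bound. By Remark 2, the optimal pair then has $g_s(S_2)=g^*=U(1)$, and so $\rho=g_1(K^*)-g_1(S_2)\ge0$. That theorem is thus a special case of part (a).

As in [1], a channel has *noisy interference* if $C$ is achieved by Gaussian inputs with interference treated as noise, that is, if $C=\max_{\mathcal P}[g_1(S_2)+g_2(S_2)]$.

*Theorem 3:* For arbitrary channel matrices, (1) has noisy interference under (2) if and only if

$$\bar S_2(H_2^\dagger H_2-F^\dagger F)\bar S_2\succeq0\qquad\text{or}\qquad \bar S_1H_1^\dagger F\bar S_2H_2^\dagger=0. \tag{15}$$

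Sufficiency of the first condition is known [2]. Under the second, both users attain their single-user capacities. Theorem 3 shows that there are no other cases.

## III. PROOFS OF THE MAIN RESULTS

### A. Preliminaries

*Lemma 1:* The region $\mathcal R(S_1,S_2)$ is achievable. For every $0\preceq K\preceq S_2$, so is the sum rate $\min\{g_s(K),\,g_1(K)+g_2(S_2)\}$.

*Proof:* The Han–Kobayashi scheme [7], in the form [9, (20)], achieves

$$\begin{aligned}
R_1&\le I(x_1;y_1|u),\\
R_2&\le I(x_2;y_2|u)+\min\{I(u;y_2),\,I(u;y_1|x_1)\},\\
R_1+R_2&\le I(x_1,u;y_1)+I(x_2;y_2|u).
\end{aligned}$$

Take $x_1$, $u$ and $x_2-u$ independent Gaussian with covariances $S_1$, $S_2-K$ and $K$. If $w(K)\ge w(S_2)$, this gives (7). Otherwise $g_s(K)<g_s(S_2)=g_1(S_2)+g_2(S_2)$, and the last quantity is achievable. ∎

Let $x^n$ be a random sequence in $\mathbb C^k$ with

$$S:=\frac1n\sum_j\mathbb E[x_jx_j^\dagger]\preceq I.$$

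For $M\succeq0$, observe $y_j=M^{1/2}x_j+z_j$ in independent unit Gaussian noise, and define

$$\mathcal I(M)=\frac1nI(x^n;y^n),\qquad E(M)=\frac1n\sum_j\mathbb E\,\mathrm{Cov}(x_j|y^n).$$

By sufficiency, observing $Ax+z$ corresponds to $M=A^\dagger A$, and combining observations with independent noises adds their matrices. Thus $\mathcal I$ is nondecreasing and $E$ is nonincreasing in $M$.

*Lemma 2:* [13] Along any line segment in the positive semidefinite cone, $\mathcal I$ is continuous and $d\mathcal I=\mathrm{tr}(E(M)\,dM)$ in the interior of the segment.

For an i.i.d. Gaussian input whose covariance is an orthogonal projection $\Pi$, the two functions are $\log|I+\Pi M\Pi|$ and

$$E_\Pi(M)=W\big(W^\dagger(I+M)W\big)^{-1}W^\dagger,$$

where the columns of $W$ are any basis of the range of $\Pi$. Note that

$$\Pi(I+M)E_\Pi(M)=\Pi,\qquad E_\Pi(M)\Pi^\perp=0. \tag{16}$$

To compare $x^n$ with this input, put

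$$D(M)=E(M)-E_\Pi(M),\qquad G(M)=(I+M)-(I+M)E(M)(I+M),$$

$$\alpha(M)=\mathrm{tr}\,\Pi G(M),\qquad \beta(M)=\mathrm{tr}\,\Pi^\perp E(M),\qquad \Psi(M)=\Pi(I+M)E(M)\Pi^\perp .$$

*Lemma 3:* We have $G(M)\succeq0$, the function $\alpha$ is nondecreasing, and $\beta$ is nonincreasing. If $M\preceq M'$, then

$$\|\Psi(M)-\Psi(M')\|\le\alpha(M')+\beta(M). \tag{17}$$

For a constant $\kappa$ depending only on $k$ and a bound on $\|\Pi M\|$,

$$\|D(M)\|\le\kappa\big(\alpha(M)+\beta(M)+\|\Psi(M)\|\big). \tag{18}$$

*Proof:* Let $v=x-M^{1/2}z$, and let $\hat x,\hat v$ be the conditional means given $y^n$. Since $v=(I+M)x-M^{1/2}y$, we have $v-\hat v=(I+M)(x-\hat x)$. Write $\langle a,b\rangle=\frac1n\sum_j\mathbb E[a_jb_j^\dagger]$. Orthogonality of the estimation errors gives

$$\langle\hat v,\hat v\rangle=G(M)-(I-S),\quad \langle\hat v,\hat x\rangle=S-(I+M)E(M),\quad \langle\hat x,\hat x\rangle=S-E(M).$$

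In particular, $G(M)\succeq0$.

Now add the observation $(M'-M)^{1/2}x+z'$ and let $v'=v-(M'-M)^{1/2}z'$. The conditional means $\hat x',\hat v'$ given both observations satisfy the same identities with $M'$ in place of $M$. Their conditional means given $y^n$ are $\hat x,\hat v$. Hence the increments $\Pi(\hat v'-\hat v)$ and $\Pi^\perp(\hat x'-\hat x)$ have average powers $\alpha(M')-\alpha(M)$ and $\beta(M)-\beta(M')$, and cross-correlation $\Psi(M)-\Psi(M')$. This proves monotonicity, and Cauchy–Schwarz gives (17).

The matrix $L=I+\Pi M=\Pi(I+M)+\Pi^\perp$ is block triangular with diagonal blocks $\succeq I$, so its inverse is bounded. By (16),

$$LD(M)L^\dagger=\begin{bmatrix}-\Pi G(M)\Pi&\Psi(M)\\ \Psi(M)^\dagger&\Pi^\perp E(M)\Pi^\perp\end{bmatrix}. \tag{19}$$

This gives (18). ∎

The martingale $\hat v$ is a form of the Föllmer drift, which was used for stability of the log-Sobolev inequality in [14].

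When $\Delta$ is nonsingular, let $\Lambda$ bound $\|M_F\|$, $\|M_H\|$ and $\|\Delta^{-1}\|$. From now on, the constants in $O(\cdot)$, the positive constant $c_0$, and all smallness requirements depend only on $k$ and $\Lambda$. By (8), the matrices $V^{\pm1}$, $\Phi^{\pm1}$ and $(\Phi-I)^{-1}$ are $O(1)$. Put $M_t=M_F+t\Delta$ for $0\le t\le1$.

*Lemma 4:* We have $w(K^*)=\sum_{\phi_i>1}\log\phi_i$ and

$$\delta_0:=w(K^*)-\mathcal I(M_H)+\mathcal I(M_F)\ge0 .$$

If $\Delta$ is nonsingular, then $\int_0^1\|E(M_t)-E_{\Pi^*}(M_t)\|\,dt=O(\sqrt{\delta_0})$.

*Proof:* Let $Y_t=V^{-1}E(M_t)V^{-\dagger}$. Since $G\succeq0$, we have $0\preceq Y_t\preceq\bar Y_t:=(I+t(\Phi-I))^{-1}$. By Lemma 2,

$$\mathcal I(M_H)-\mathcal I(M_F)=\int_0^1\sum_i(\phi_i-1)(Y_t)_{ii}\,dt\le\sum_{\phi_i>1}\log\phi_i .$$

For the Gaussian input with covariance $\Pi^*$, the matrix $Y_t$ agrees with $\bar Y_t$ on the block $\phi_i>1$ and vanishes elsewhere. So equality holds for that input.

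If $\Delta$ is nonsingular, then

$$e(t)=\sum_{\phi_i>1}(\bar Y_t-Y_t)_{ii}+\sum_{\phi_i<1}(Y_t)_{ii}$$

is bounded and has integral $O(\delta_0)$. Both $Y_t$ and $\bar Y_t-Y_t$ are bounded and positive semidefinite. Hence every entry of $Y_t$ is within $O(\sqrt{e(t)})$ of its Gaussian value. Integration finishes the proof. ∎

The inequality in Lemma 4 is the wiretap bound of [12]. The next lemma is an elementary version of the continuity of entropy in [15].

*Lemma 5:* Let $a,b\in\mathbb C^m$ be random vectors with finite second moments and $\mathbb E\|a-b\|^2\le m\zeta^2$. If $z\sim\mathcal{CN}(0,I)$ is independent of $(a,b)$, then

$$|h(a+z)-h(b+z)|\le2m\log(1+\zeta).$$

*Proof:* Assume $\zeta>0$. Let $z'$ be an independent copy of $z$, and let $e=b-a+\sqrt\zeta z'$. Then

$$h(b+z)\le h(a+z+e)\le h(a+z)+I(e;\,a,b,z+\sqrt\zeta z').$$

The last term is at most $m\log(\zeta^2+\zeta)-m\log\frac{\zeta}{1+\zeta}=2m\log(1+\zeta)$. Now exchange $a$ and $b$. ∎

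### B. A Stability Lemma

An error of order $\sqrt{\delta_0}$ is too large for an exact converse. We obtain a linear error by fitting the projection to the input.

*Lemma 6:* Let $\Delta$ be nonsingular and $\delta_0$ sufficiently small. Let $x_2=Bx$, and let $x_1^n$ be independent of $x^n$ with average second moment matrix $\preceq S_1$. There is an orthogonal projection $\Pi$ with $\|\Pi-\Pi^*\|=O(\sqrt{\delta_0})$ such that $K=B\Pi B^\dagger$ and

$$\delta:=w(K)-\mathcal I(M_H)+\mathcal I(M_F)$$

satisfy $0\le\delta\le\delta_0$ and

$$\tfrac1nI(x_1^n;y_1^n)\le g_1(K)+O(\delta). \tag{20}$$

*Proof:* Write $\epsilon=\sqrt{\delta_0}$.

*Step 1: Choice of $\Pi$.* Let $T=\int_0^1(I+M_t)E(M_t)\,dt$, and let $T^*$ be the same integral with $E_{\Pi^*}$ in place of $E$. By (16), $\Pi^*T^*=\Pi^*$ and $T^*\Pi^{*\perp}=0$. Thus $T^*$ is a bounded idempotent whose kernel is the range of $\Pi^{*\perp}$.

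Lemma 4 gives $T=T^*+O(\epsilon)$. Integrate the resolvent around the circle of radius $1/2$ centered at zero. This shows that the spectral projection of $T$ for the eigenvalues inside the circle is $I-T^*+O(\epsilon)$. Let $\Pi^\perp$ be the orthogonal projection onto its range. Then $\Pi=\Pi^*+O(\epsilon)$. The range is invariant under $T$, so $\Pi T\Pi^\perp=0$, that is,

$$\int_0^1\Psi(M_t)\,dt=0. \tag{21}$$

*Step 2: An enhanced channel.* Following the idea of channel enhancement in [16], define

$$N=\Delta\Pi(\Pi\Delta\Pi)^{\#}\Pi\Delta .$$

For small $\epsilon$, the matrix $\Delta$ is uniformly positive definite on the range of $\Pi$. The rank of $\Pi$ equals the number of positive eigenvalues of $\Delta$. Hence $N\succeq0$, and the Schur complement of this block of $\Delta$ is negative definite. The inverse of that complement is a block of $\Delta^{-1}$. Therefore

$$(N-\Delta)\Pi=0,\qquad N-\Delta\succeq\Pi^\perp/\Lambda. \tag{22}$$

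If $\Pi$ is replaced by $\Pi^*$, then (8) shows that $N$ becomes $(I+M_t)Z_t(I+M_t)$ for every $t$, where

$$Z_t=V_+\,\mathrm{diag}\!\left(\frac{\phi_i-1}{(1+t(\phi_i-1))^2}\right)_{\phi_i>1}V_+^\dagger .$$

Consequently

$$N=(I+M_t)\Pi Z_t\Pi(I+M_t)+O(\epsilon),\qquad \Pi Z_t\Pi\succeq c_0\Pi .$$

Suppose $M\succeq0$ satisfies $\Pi M=\Pi M_t$ for some $t\in[0,1]$. Then (19) gives

$$\mathrm{tr}\,ND(M)\le-c_0\,\alpha(M)+O(\epsilon)\|D(M)\|. \tag{23}$$

*Step 3: Two paths.* Let $\tilde M_t=M_F+tN$, so that $\Pi\tilde M_t=\Pi M_t$. Put

$$a=\int_0^1\alpha(\tilde M_t)\,dt,\qquad b=\int_0^1\beta(M_t)\,dt .$$

For $s\le t$, both $M_s$ and $M_t$ are $\preceq\tilde M_t$. Applying (17) twice gives

$$\|\Psi(M_s)-\Psi(M_t)\|\le2\alpha(\tilde M_t)+\beta(M_s)+\beta(M_t).$$

With (21), this yields $\int_0^1\|\Psi(M_t)\|\,dt=O(a+b)$. By (17), the same bound holds along $\tilde M_t$. Monotonicity and (18) now give

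$$\int_0^1\big(\|D(M_t)\|+\|D(\tilde M_t)\|\big)\,dt=O(a+b).$$

Let $\mathcal J(M)=\mathcal I(M)-\log|I+\Pi M\Pi|$. Then $d\mathcal J=\mathrm{tr}(D\,dM)$ and $\mathcal J(M_H)-\mathcal J(M_F)=-\delta$. By (22), $\mathcal J(\tilde M_1)\ge\mathcal J(M_H)$. Using (22) and (23) on the two paths, we obtain

$$-\delta=\int_0^1\mathrm{tr}\,\Delta D(M_t)\,dt\le-b/\Lambda+O(\epsilon)(a+b),$$

$$-\delta\le\int_0^1\mathrm{tr}\,ND(\tilde M_t)\,dt\le-c_0a+O(\epsilon)(a+b).$$

For small $\epsilon$, adding these inequalities shows that $\delta\ge0$ and $a+b=O(\delta)$. Also $\delta\le\delta_0$, because $K^*$ maximizes $w$.

For $1/4\le t\le3/4$, monotonicity gives $\alpha(\tilde M_t)\le4a$ and $\beta(\tilde M_t)\le4b$. Apply (17) to $M_s\preceq\tilde M_t$ and average over $0\le s\le1/4$. It follows that

$$\alpha(\tilde M_t)+\beta(\tilde M_t)+\|\Psi(\tilde M_t)\|=O(\delta),\qquad \tfrac14\le t\le\tfrac34. \tag{24}$$

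*Step 4: Adding an observation of $\Pi^\perp x$.* Put $M^\circ=\tilde M_{1/4}$ and $L_\sigma=I+(1-\sigma)\Pi M^\circ$. Since $L_\sigma^{-1}=O(1)$, we can fix a positive $\gamma=O(1)$ with

$$M^\circ\preceq\gamma L_\sigma^\dagger L_\sigma,\qquad0\le\sigma\le1. \tag{25}$$

Let $M^{\rm lo}=(\gamma+1)\Pi^\perp$ and $M^{\rm hi}=M^\circ+M^{\rm lo}$.

Consider $M=\tilde M_t+M^{\rm lo}$ with $1/4\le t\le3/4$. By (17) and (24), $\beta(M)=O(\delta)$ and $\|\Psi(M)\|\le\alpha(M)+O(\delta)$. For small $\epsilon$, (18) and (23) then give

$$\mathrm{tr}\,ND(M)\le-\tfrac12c_0\,\alpha(M)+O(\delta). \tag{26}$$

On the other hand, Lemma 2 and (24) give

$$0\le\mathcal J(\tilde M_t+M^{\rm lo})-\mathcal J(\tilde M_t)\le(\gamma+1)\beta(\tilde M_t)=O(\delta),$$

and $\mathcal J(\tilde M_{3/4})-\mathcal J(\tilde M_{1/4})=O(\delta)$. So the integral of the left side of (26) over $[1/4,3/4]$ has absolute value $O(\delta)$. Integrating (26) and using monotonicity of $\alpha$, we conclude that

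$$\alpha(M^{\rm hi})+\|\Psi(M^{\rm hi})\|=O(\delta). \tag{27}$$

*Step 5: Removing the original observation.* For $0\le\sigma\le1$, let $A_\sigma=(1-\sigma)M^\circ+\sigma\gamma\Pi^\perp$ and

$$f(\sigma)=\mathcal I(A_\sigma+\Pi^\perp)-\mathcal I(A_\sigma),\qquad \Xi_\sigma=E(A_\sigma)-E(A_\sigma+\Pi^\perp)\succeq0 .$$

We have $L_\sigma^\dagger L_\sigma=(I+A_\sigma)\Pi(I+A_\sigma)+\Pi^\perp$. Hence Lemma 2 and (25) give

$$\begin{aligned}
f'(\sigma)&=\mathrm{tr}\big((M^\circ-\gamma\Pi^\perp)\Xi_\sigma\big)\\
&\le\gamma\,\mathrm{tr}\big(\Pi(I+A_\sigma)\Xi_\sigma(I+A_\sigma)\Pi\big)\\
&=\gamma\big[\alpha(A_\sigma+\Pi^\perp)-\alpha(A_\sigma)\big]\le\gamma\,\alpha(M^{\rm hi}).
\end{aligned}$$

The last inequality uses $A_\sigma+\Pi^\perp\preceq M^{\rm hi}$. Moreover, $f(0)\le\beta(M^\circ)=O(\delta)$ and $f(1)\ge\beta(M^{\rm lo})$. Thus $\beta(M^{\rm lo})=O(\delta)$. Together with (27) and Lemma 3, this proves

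$$\|D(M)\|=O(\delta)\qquad\text{whenever } M^{\rm lo}\preceq M\preceq M^{\rm hi}. \tag{28}$$

*Step 6: The rate of user 1.* Give receiver 1 the sequence $s=\sqrt{\gamma+1}\,\Pi^\perp x+z$, with fresh noise $z$. It is independent of $x_1^n$, so

$$\begin{aligned}
\tfrac1nI(x_1^n;y_1^n)&\le\tfrac1n\big[h(y_1^n|s^n)-h(FBx^n+z_1^n|s^n)\big]\\
&\overset{(a)}\le\log|I+Q+FBE(M^{\rm lo})B^\dagger F^\dagger|-\big[\mathcal I(M^{\rm lo}+M_F)-\mathcal I(M^{\rm lo})\big]\\
&\overset{(b)}\le\log|I+Q+FKF^\dagger|-\log|I+\Pi M_F\Pi|+O(\delta).
\end{aligned}$$

In (a), subtract $FB\,\mathbb E[x_j|s^n]$ from $y_{1j}$ and use the Gaussian maximum-entropy bound. In (b), use (28), the identity $E_\Pi(M^{\rm lo})=\Pi$, and Lemma 2 on the segment from $M^{\rm lo}$ to $M^{\rm lo}+M_F\preceq M^{\rm hi}$. The gradient of the first log-determinant with respect to $E$ lies between $0$ and $M_F$, so the constant does not depend on $Q$. This is (20). ∎

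### C. Proof of Theorem 1

Achievability is Lemma 1. For the converse, take a pair in the capacity region. By Fano's inequality, there is a sequence of independent inputs satisfying (2) with

$$R_i\le\tfrac1nI(x_i^n;y_i^n)+o(1),\qquad i=1,2. \tag{29}$$

Only (29) is used below. Constraint (2) lets us write $x_2=Bx$ with $S\preceq I$. The maximum-entropy bound gives $R_2\le g_2(\bar S_2)$ and

$$R_1+R_2\le\log|I+Q+F\bar S_2F^\dagger|-\mathcal I(M_F)+\mathcal I(M_H)+o(1)=g^*-\delta_0+o(1). \tag{30}$$

In particular, $C\le g^*$, with or without regularity.

Assume (12). Then $\delta_0\le c\|\Gamma\|^2+o(1)$. Since $\|\Gamma\|\le\Lambda$, Lemma 6 applies when $c$ is small. Passing to a convergent subsequence gives a projection $\Pi=\Pi^*+O(\sqrt c\,\|\Gamma\|)$ and a number $0\le\delta\le c\|\Gamma\|^2$ such that

$$R_1\le g_1(K)+\kappa\delta,\qquad R_1+R_2\le g_s(K)-\delta, \tag{31}$$

where $K=B\Pi B^\dagger$ and $\kappa=O(1)$. If $\Gamma=0$, then $K=K^*$ and $\delta=0$, so (7) holds.

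If $\Gamma\neq0$, we absorb $\delta$ by rotating the private subspace. Let

$$X=(\Gamma-\Gamma^\dagger)/\|\Gamma\|,\qquad K_\tau=Be^{\tau X}\Pi e^{-\tau X}B^\dagger .$$

Suppose first that $\Pi=\Pi^*$. The projection then has initial velocity $-(\Gamma+\Gamma^\dagger)/\|\Gamma\|$. By (11), the derivative of $g_1(K_\tau)$ at zero is $2\|\Gamma\|$. The derivative of $w(K_\tau)$ is zero, since $K^*$ maximizes $w$.

These derivatives are Lipschitz functions of the projection, uniformly in $Q$, because

$$0\preceq B^\dagger F^\dagger(I+Q+FKF^\dagger)^{-1}FB\preceq M_F .$$

For the actual $\Pi$, put $\tau_0=\kappa\delta/\|\Gamma\|\le\kappa c\|\Gamma\|$. For small $c$ and $0\le\tau\le\tau_0$, it follows that

$$\frac{d}{d\tau}g_1(K_\tau)\ge\|\Gamma\|,\qquad\left|\frac d{d\tau}w(K_\tau)\right|=O(\sqrt c\,\|\Gamma\|).$$

Decreasing $c$ if necessary, we get

$$g_1(K_{\tau_0})\ge g_1(K)+\kappa\delta,\qquad g_s(K_{\tau_0})\ge g_s(K)-\delta .$$

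By (31), the rate pair satisfies (7) with $K_{\tau_0}$.

It remains to check that $w(K_{\tau_0})\ge w(\bar S_2)$. By (7) and (12), $w(K_{\tau_0})\ge w(K^*)-c\Lambda^2$. Since $\Gamma\ne0$, we have $\Pi^*\neq I$, so some $\phi_i$ is below one. Hence

$$w(K^*)-w(\bar S_2)=-\sum_{\phi_i<1}\log\phi_i$$

is bounded below by a positive constant, and the required inequality holds for small $c$. This proves the first assertion, with $c$ depending only on $k$ and $\Lambda$.

If $\rho\ge-c\|\Gamma\|^2$, then Lemma 1 with $K^*$ shows that a sum-rate optimal pair satisfies (12). This gives (13). If $\rho\ge0$, the same lemma gives $C=g^*$.

Conversely, suppose $R_1+R_2=g^*$. Then (30) forces $\delta_0\to0$, and Lemma 6 gives $R_1\le g_1(K^*)$. Since $R_2\le g_2(\bar S_2)$, we obtain $\rho\ge0$. ∎

### D. Proof of Theorem 2

The maximum in (14) exists. Indeed, replacing $B$ by $S_2^{1/2}$ in (8) only adds eigenvalues equal to one, so $g^*$ is continuous on $\mathcal P$.

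Take a pair in the capacity region, and inputs satisfying (29) and the power constraint. Along a subsequence, their average second moment matrices converge to some $(S_1,S_2)\in\mathcal P$. Project $x_i$ onto the range of $S_i$ and multiply by a factor tending to one, so that its average second moment matrix is $\preceq S_i$. The total mean-square change is $o(n)$. By Lemma 5, (29) still holds. Thus Section III-C applies with the covariance pair $(S_1,S_2)$.

(a) The bounds $R_1+R_2\le g^*$ and $R_2\le g_2(S_2)$ give $R_1+\mu R_2\le U(\mu)$. If a maximizer has $\rho\ge0$, then $(g^*-g_2(S_2),\,g_2(S_2))$ belongs to $\mathcal R(S_1,S_2)$ and attains $U(\mu)$.

(b) If $R_1+\mu R_2=U(\mu)$, then the associated $(S_1,S_2)$ is a maximizer and $R_1+R_2=g^*$. When $S_2$ is regular, the last paragraph of Section III-C gives $\rho\ge0$.

Now assume (3) or (4), and let $A=H_2^\dagger H_2-F^\dagger F$ be nonsingular. Suppose a maximizer is not regular. Then some column $v$ of $V$ has $\phi_i=1$, and $B^\dagger ABv=0$. For $W$ of full column rank, put

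$$\psi_W(B')=\log\frac{|W^\dagger(I+B'^\dagger H_2^\dagger H_2B')W|}{|W^\dagger(I+B'^\dagger F^\dagger FB')W|}.$$

This equals $w(B'\Pi_WB'^\dagger)$, where $\Pi_W$ projects onto the range of $W$. It is therefore at most the maximum of $w$ over $0\preceq K\preceq B'B'^\dagger$. Equality holds at $B'=B$ for both $W=V_+$ and $W=[V_+,v]$.

The direction $ABvv^\dagger$ is tangent at $B$ to the sphere $\|B'\|=\|B\|$, because $v^\dagger B^\dagger ABv=0$. Replace $w(K^*)$ in (14) by either function $\psi_W$. Each resulting smooth objective is maximal on the sphere at $B$, so its derivative in this direction vanishes.

At $B$ the matrices in $\psi_W$ are diagonal, and their entries for $v$ equal one. The difference of the two derivatives is thus $2\|v\|^2\|ABv\|^2$. This is positive, a contradiction.

(c) Take $B=S_2^{1/2}$. The set of maximizers is compact. On a neighborhood of it in $\mathcal P$, one value of $\Lambda$ applies and $\Gamma$ is continuous. Hence $c\|\Gamma\|^2$ has a positive lower bound on a smaller neighborhood.

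Choose $\eta$ below this bound, and so small that $g^*\ge U(1)-\eta$ forces $(S_1,S_2)$ into that neighborhood. Every achievable pair with $R_1+R_2\ge U(1)-\eta$ then satisfies (12) for its associated covariance pair. It therefore belongs to $\mathcal R(S_1,S_2)$. Lemma 1 gives the reverse inclusion. ∎

### E. Proof of Theorem 3

The first condition in (15) says that every $\phi_i\ge1$. Then $g^*=g_s(\bar S_2)$, and treating interference as noise attains (30).

The second condition is equivalent to $QF\bar S_2H_2^\dagger=0$. In this case user 2 can use

$$K_0=\bar S_2H_2^\dagger(H_2\bar S_2H_2^\dagger)^{\#}H_2\bar S_2\preceq\bar S_2 .$$

Since $g_2(K_0)=g_2(\bar S_2)$ and $QFK_0=0$, both users attain their single-user capacities.

For necessity, suppose $C=g_1(K')+g_2(K')$ with $0\preceq K'\preceq\bar S_2$. By monotonicity, user 1 may be taken to use $\bar S_1$. We need three facts.

1. The expression $g_1(K)=\log|I+Q^{1/2}(I+FKF^\dagger)^{-1}Q^{1/2}|$ shows that $g_1$ is nonincreasing. It also shows that $g_1(tK)>g_1(K)$ for $0\le t<1$ whenever $QFK\ne0$.
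2. By Lemma 1, $g_1(K)+g_2(\bar S_2)>C$ implies $g_s(K)\le C$.
3. If $g_s(K')\le C$, then (6) forces $FK'F^\dagger=F\bar S_2F^\dagger$.

Suppose $QFK'\ne0$. Apply the first two facts to $tK'$ and let $t\uparrow1$. The third gives $FK'F^\dagger=F\bar S_2F^\dagger$. Hence $QF\bar S_2\ne0$ and

$$C=g_1(\bar S_2)+g_2(\bar S_2)=g_s(\bar S_2).$$

For $t<1$ we have $g_1(tK^*)\ge g_1(t\bar S_2)>g_1(\bar S_2)$, so $g_s(tK^*)\le g_s(\bar S_2)$. Letting $t\uparrow1$ gives $\sum_{\phi_i>1}\log\phi_i\le\sum_i\log\phi_i$. Thus every $\phi_i\ge1$.

Suppose instead that $QFK'=0$. If $g_2(K')<g_2(\bar S_2)$, the last two facts give $FK'F^\dagger=F\bar S_2F^\dagger$. Treating interference as noise with $\bar S_2$ would then exceed $C$. Hence $g_2(K')=g_2(\bar S_2)$, which implies $K'H_2^\dagger=\bar S_2H_2^\dagger$. Therefore $QF\bar S_2H_2^\dagger=0$. ∎

## IV. NUMERICAL EXAMPLES

*Example 1:* Under (2), let

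$$H_1=I,\quad H_2=\begin{bmatrix}\sqrt2&0\\0&1\end{bmatrix},\quad F=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad\bar S_1=pI,\quad\bar S_2=I,$$

with $p>0$. The eigenvalues in (8) are $2$ and $3/5$, so $\bar S_2$ is regular and $\Delta$ is indefinite. The matrix $K^*$ projects onto $(2,-1)^T$, and

$$g^*=\log\big[2(p^2+5p+5)\big],\qquad \rho=\log\frac{3(p+1)(5p+7)}{7(p^2+5p+5)},\qquad\|\Gamma\|=\frac{5p}{7(5p+7)}.$$

Thus $C=g^*$ exactly when $p\ge p_0=(\sqrt{449}-1)/16\approx1.262$.

At $p=2$ we obtain $C=\log38$. Decoding all the interference gives at most $\log19$. Treating it as noise at full covariance gives $\log22.8$, and by Theorem 3 no other covariance makes that strategy optimal. The sum-rate face ends at $R_1=g_1(K^*)=\log(51/7)$. Since $\Gamma\ne0$, Theorem 1 also determines an arc of the boundary beyond this point.

*Example 2:* Take the same channel with $p<p_0$. The constant $c$ does not depend on $p$. As $p\uparrow p_0$, we have $\rho\uparrow0$, while $\|\Gamma\|$ has a positive limit. Hence there is $p_1<p_0$ such that (13) is the sum-rate capacity for all $p_1<p<p_0$. Throughout this interval the capacity is strictly below the bounds in Remark 2.

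## V. CONCLUSION

For regular covariance constraints, Gaussian rate splitting achieves the capacity region of a MIMO ZIC in the half-plane (12). This gives the exact condition for attaining the sum-rate bound $g^*$ and, when $\Gamma\ne0$, the sum-rate capacity in a range where that bound is loose. The results extend to power constraints under the conditions of Theorem 2. Noisy interference has been characterized completely under covariance constraints. The rest of the capacity region remains open in general.
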